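\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\nx}{n_{\mathrm x}}
\newcommand{\nin}{n_{\mathrm u}}
\newcommand{\ttr}{\theta_{\mathrm{tr}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathsf H}

\begin{document}
\title{Minimal-energy targeted exploration:\\ Upper and lower bounds at every finite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least input energy that guarantees a desired parameter accuracy, with probability $1-\delta$, for a linear system with sub-Gaussian disturbances of proxy variance $\sigma^2$. The disturbances may be correlated in time. At every horizon, and without stability, we reduce the problem to one with energy-bounded deterministic disturbances. The equivalent disturbance energy is $(2+o(1))\sigma^2\log(1/\delta)$ as $\delta\to0$, the constant $2$ is exact, and for stable systems the bound is uniform in the horizon. For stable systems we also give a semidefinite program, paired with a closed-form estimator, and bound its suboptimality explicitly. For high accuracy, and beyond a horizon that depends on neither the accuracy level nor $\delta$, it is within a factor $7$ of the best input and estimator for all $\delta\le0.1$, and within a factor arbitrarily close to $1$ for small $\delta$.
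\end{abstract}

\section{Introduction}
The input of an identification experiment has to be chosen before the quality of the resulting model is known. Least-costly experiment design chooses it by minimizing energy subject to an accuracy requirement, classically expressed through the asymptotic distribution of the estimate \cite{JH,B06,R11}. Venkatasubramanian, K\"ohler and Allg\"ower gave a finite-sample counterpart \cite[Theorem 3]{VKA}. If their semidefinite program (SDP) is feasible, its multi-sine input achieves the desired accuracy with high probability for every system in a prior set. This condition is only sufficient. It charges the input for the entire disturbance energy, so the certified input energy grows linearly with the horizon $T$ even at fixed accuracy.

Sharper error bounds for least squares have since been obtained \cite{SBKD,ZT}, but they do not address input design. The active learning methods in \cite{WJ,WSJ,IP} approach lower bounds up to constant or logarithmic factors. They redesign the input during the experiment and require independent noise, stability and a burn-in time. A priori designs for bounded deterministic disturbances are given in \cite{VKCA,SWC}. In \cite{BCIA}, set-membership estimation is extended to sub-Gaussian noise by bounding its sample covariance, which again amounts to a disturbance energy of order $T$.

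In this paper, we weaken the disturbance assumption of \cite{VKA} and bound the minimal energy from both sides. We show that the measured trajectory can be replaced by one that, with high probability, the true system generates under a disturbance of small total energy. This energy grows at most logarithmically in $T$ and stays bounded for stable systems (Theorem~\ref{thm:red}). A converse shows that its leading term is exact (Theorem~\ref{thm:energy}). We then replace the iterated SDP of \cite{VKA} by a single SDP with a certificate of near-optimality (Theorem~\ref{thm:sdp}).

Several ingredients are known. The link between estimation and worst-case recovery is due to Donoho \cite{Don} for linear observations, whereas here both the mean and the spread of the data depend nonlinearly on the parameters. Building estimators from tests goes back to Le Cam and Birg\'e \cite{Bir}, and affine tests obtained by convex duality are developed in \cite{JN}. Our SDP uses spectrum variables \cite{JH}, a convex surrogate for a chance constraint as in \cite{R11}, and the S-lemma multiplier of \cite{VKA,vW}. Regression on the excited frequencies alone is classical \cite{PS}.

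\textit{Outline:} Sections~\ref{sec:prob} and~\ref{sec:pre} contain the setting and tools. Section~\ref{sec:cond} treats arbitrary inputs and systems, and Section~\ref{sec:sdp} derives the SDP. Section~\ref{sec:ex} revisits the example of \cite{VKA}.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius inner product and norm. The conjugate transpose is $A^\HH$ and the pseudoinverse is $A^\dagger$. For a vector, $\|v\|_M^2=v^\HH Mv$.

\section{Problem Statement}\label{sec:prob}
The system is
\begin{equation}
x_{k+1}=A_{\mathrm{tr}}x_k+B_{\mathrm{tr}}u_k+w_k,\qquad x_0=0,\quad k=0,\dots,T-1,
\end{equation}
with measured state $x_k\in\R^{\nx}$ and input $u_k\in\R^{\nin}$. We keep parameters in matrix form, $\theta=[A,B]$, and put $n_\phi=\nx+\nin$ and $n_\theta=\nx n_\phi$. Let $X=[x_1,\dots,x_T]$, $U=[u_0,\dots,u_{T-1}]$ and $W=[w_0,\dots,w_{T-1}]$. The input $U$ is deterministic and fixed in advance.

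\begin{assumption}\label{a1}
For a known $\sigma>0$ and all $H\in\R^{\nx\times T}$, $\;\mathbb E\exp\langle H,W\rangle\le\exp(\sigma^2\|H\|_F^2/2)$.
\end{assumption}
By the tower property, the conditional assumption of \cite{VKA} implies Assumption~\ref{a1} with the same $\sigma$. Assumption~\ref{a1} also admits colored Gaussian noise, for which ordinary least squares is generally inconsistent.

\begin{assumption}\label{a2}
The true parameter $\ttr$ belongs to a known compact set $\Theta_0$.
\end{assumption}
In \cite{VKA}, $\Theta_0$ is the ellipsoid $\|(\theta-\hat\theta_0)D_0^{1/2}\|_F\le1$.

\textit{Exploration goal:} Fix $D=D_{\mathrm{des}}\succ0$ and $\delta\in(0,1/2)$. For parameter matrices let $\|\Delta\|_D=\|\Delta D^{1/2}\|_F$; balls of parameters refer to this norm. With $\mu=\|D^{-1/2}\|$ we have $\|\Delta\|_F\le\mu\|\Delta\|_D$. The goal is that of \cite{VKA}:
\begin{equation}\label{goal}
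\|\hat\theta_T-\ttr\|_D\le1 .
\end{equation}

\begin{definition}
An input $U$ is \emph{sufficient} if some Borel map $X\mapsto\hat\theta_T$ achieves \eqref{goal} with probability at least $1-\delta$, for every $\ttr\in\Theta_0$ and every law of $W$ satisfying Assumption~\ref{a1}. The \emph{minimal energy} $E_\star\in[0,\infty]$ is the infimum of $\|U\|_F^2$ over sufficient inputs.
\end{definition}
Assumptions~\ref{a1} and~\ref{a2} are in force throughout.

\section{Preliminaries: Residuals and tail bounds}\label{sec:pre}
Fix $U$. For any $X\in\R^{\nx\times T}$, let $\Phi(X)$ have columns $[x_k^\top,u_k^\top]^\top$, $k=0,\dots,T-1$. The residual
\[
W_\theta(X)=X-\theta\Phi(X)
\]
is the disturbance under which $\theta$ generates $X$. It is an affine bijection in $X$ with unit Jacobian. Its zero $X_\theta$ is the undisturbed trajectory, and we put $\Phi_\theta=\Phi(X_\theta)$. If $\G_\theta$ denotes the linear map from disturbances to regressors at zero input, then
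\begin{equation}\label{ident}
\Phi(X)=\Phi_\theta+\G_\theta W_\theta(X),\qquad
W_{\theta+\Delta}(X)=(I-\Delta\G_\theta)W_\theta(X)-\Delta\Phi_\theta .
\end{equation}
Define
\[
g=\max_{\theta\in\Theta_0}\|\G_\theta\|,\qquad
\kappa=1+g\max_{\theta,\theta'\in\Theta_0}\|\theta-\theta'\|,\qquad
\nu=\min\{\kappa^2,\,T\nx\}.
\]
Exchanging $\theta$ and $\theta+\Delta$ in \eqref{ident} gives $(I-\Delta\G_\theta)^{-1}=I+\Delta\G_{\theta+\Delta}$. Hence
\begin{equation}\label{kappa}
\|(I-\Delta\G_\theta)^{\pm1}\|\le\kappa\qquad\text{if }\theta,\theta+\Delta\in\Theta_0 .
\end{equation}
If all systems in $\Theta_0$ are Schur stable, then $g\le\max_{\theta\in\Theta_0,|z|=1}\|(zI-A)^{-1}\|$, so $g$ and $\nu$ are bounded uniformly in $T$. We use three published results.

\begin{lemma}[{\cite{HKZ}}]\label{hkz}
Let $\mathcal L$ be a linear map into a Euclidean space, $\Sigma=\mathcal L^*\mathcal L$ and $t>0$. With probability at least $1-e^{-t}$,
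$\|\mathcal LW\|^2\le\sigma^2\big(\tr\Sigma+2\sqrt{t\tr\Sigma^2}+2t\|\Sigma\|\big)$.
\end{lemma}

\begin{lemma}[Kearns--Saul inequality, see \cite{BK}]\label{ks}
If $b$ is Bernoulli with mean $p\in(0,1/2)$, then
$\mathbb E e^{t(b-p)}\le\exp\big(\frac{(1-2p)t^2}{4\log((1-p)/p)}\big)$ for all $t\in\R$.
\end{lemma}

\begin{lemma}[Warren's bound, in the form of \cite{GJ}]\label{warren}
A list of $m\ge d$ real polynomials of degree at most $n$ in $d$ variables takes at most $(8enm/d)^d$ sign vectors in $\{-,0,+\}^m$.
\end{lemma}

With $\ell=\log(3/\delta)$, define for $K\succeq0$ and $M\succ0$
\[
\psi(K)=\sigma^2\big(\nx\tr K+2\sqrt{\nx\ell}\,\|K\|_F+2\ell\|K\|\big),\qquad
f(M)=\psi(D^{1/2}M^{-1}D^{1/2}).
\]
The function $\psi$ is increasing in the semidefinite order and SDP-representable. Thus $f$ is decreasing, and $f(tM)=f(M)/t$. Let $r_0^2=\sigma^2(\nx+2\sqrt{\nx\ell}+2\ell)$. Since $\psi(K)\ge r_0^2\|K\|$,
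\begin{equation}\label{fM}
\|D^{1/2}M^{-1}D^{1/2}\|\le\frac{f(M)}{r_0^2},\qquad
\|v\|\le\frac{\mu\sqrt{f(M)}}{r_0}\|v\|_M .
\end{equation}

\section{Necessary and sufficient conditions for targeted exploration}\label{sec:cond}
This section assumes neither stability nor a minimal horizon. Let $\ell_-=\log\frac{1-\delta}{\delta}$ and
\begin{equation}\label{radii}
r_-^2=2\sigma^2\ell_-,\qquad
r_+^2=\min_{0<\epsilon<1}\frac{2\sigma^2}{(1-\epsilon)^3}\Big(\log\frac2\delta+4n_\theta\log\frac{6\nu^2}{\epsilon}\Big).
\end{equation}
Thus $r_+^2=O(\sigma^2(\log(1/\delta)+n_\theta\log2\nu))$, and $r_+/r_-\to1$ whenever $n_\theta\log(2\nu)/\log(1/\delta)\to0$. The actual disturbance can have energy of order $\sigma^2T\nx$. The next theorem reduces it to $r_+^2$ without knowledge of the system.

\begin{theorem}\label{thm:red}
For every $T$ and $U$ there is a Borel map $X\mapsto Y(X)\in\R^{\nx\times T}$, depending only on $U,\Theta_0,\sigma,\delta$, such that
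\[
\mathbb P\big[\,\|W_{\ttr}(Y(X))\|_F\le r_+\big]\ge1-\delta .
\]
\end{theorem}
Appendix~\ref{app:red} contains the proof. Consequently, any guarantee that holds for all disturbances with $\|W\|_F\le r_+$ holds with probability at least $1-\delta$ when the method is run on $Y(X)$.

To state a converse, let $\mathcal C_r(X)=\{\theta\in\Theta_0:\|W_\theta(X)\|_F\le r\}$. Let $\rho(U)$ be the supremum of all $r\ge0$ such that, for every $X$, the set $\mathcal C_r(X)$ lies in some closed unit ball, with $\sup\emptyset=0$. Then
\[
E_0=\inf\{\|U\|_F^2:\rho(U)\ge1\}
\]
is the minimal energy against deterministic disturbances of energy below one. It does not depend on $\sigma$ or $\delta$.

\begin{theorem}\label{thm:energy}
Every input with $\rho(U)>r_+$ is sufficient, and every sufficient input has $\rho(U)\ge r_-$. Hence
\begin{equation}\label{sandwich}
r_-^2E_0\le E_\star\le r_+^2E_0 .
\end{equation}
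Moreover, an input that is sufficient merely for i.i.d.\ $\mathcal N(0,\sigma^2I)$ disturbances satisfies
\begin{equation}\label{gauss}
\big(\rho(U)/\sigma+\sqrt{T\nx}\big)^2\ge2\log\frac1{(n_\theta+1)\delta}-2T\nx\log\kappa .
\end{equation}
\end{theorem}
Appendix~\ref{app:energy} contains the proof. By \eqref{sandwich} and \eqref{gauss}, at every fixed horizon,
\[
E_\star=(2+o(1))\,\sigma^2\log(1/\delta)\,E_0\qquad(\delta\to0),
\]
and the same formula holds for the narrower disturbance class of \cite{VKA}.

The next proposition gives conditions on the undisturbed regressors. Call $\theta$ \emph{inner} if the closed ball of radius $3$ around it lies in $\Theta_0$. The center of the ellipsoid in \cite{VKA} is inner if $D\succeq9D_0$. Let
\begin{equation}\label{q}
q^2=q_1^2+\sqrt2\,q_1q_2+q_2^2,\qquad
q_1^2=\min\Big\{2(1+3g\mu\sqrt{n_\theta})^2,\frac{n_\theta}{2\ell_-}\Big\},\qquad q_2^2=\frac{\ell}{\ell_-}.
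\end{equation}

\begin{proposition}\label{prop:gram}
(i) If $\Phi_\theta\Phi_\theta^\top\succeq(1+g\mu)^2r_+^2D$ for all $\theta\in\Theta_0$, then $U$ is sufficient.

(ii) If $U$ is sufficient, $\delta\le0.1$ and $\theta$ is inner, then $\Phi_\theta\Phi_\theta^\top\succeq r_-^2D$ and $f(\Phi_\theta\Phi_\theta^\top)\le q^2$.
\end{proposition}
Appendix~\ref{app:gram} contains the proof. We next construct an input and an explicit estimator that nearly attain the bound on $f$.

\section{Near-optimal targeted exploration based on spectral lines}\label{sec:sdp}
\begin{assumption}\label{a3}
For every $[A,B]\in\Theta_0$, the matrix $A$ is Schur stable.
\end{assumption}
We impose Assumption~\ref{a3} throughout this section. By compactness, $G=\sup_{\Theta_0}\sum_{i\ge1}i\|A^{i-1}B\|$ is finite.

\subsection{Exploration strategy}
Let $T\ge\nin$ and $N=\lfloor T/\nin\rfloor$. Select a set $\Omega\subseteq\{0,1/N,\dots,(N-1)/N\}$ of $L$ frequencies with $\Omega=-\Omega$ modulo one. A \emph{spectrum} is a matrix $Z=\operatorname{diag}(Z_\omega)_{\omega\in\Omega}\succeq0$ with blocks $Z_\omega\in\mathbb C^{\nin\times\nin}$ and $Z_{-\omega}=\overline{Z_\omega}$. Factor $Z_\omega=\sum_{b=0}^{\nin-1}a_{b,\omega}a_{b,\omega}^\HH$ with $a_{b,-\omega}=\overline{a_{b,\omega}}$. For a gain $s>0$, apply
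\begin{equation}\label{input}
u_{bN+k}=\frac s{\sqrt N}\sum_{\omega\in\Omega}a_{b,\omega}e^{j2\pi\omega k},\qquad 0\le b<\nin,\quad0\le k<N,
\end{equation}
and zero afterwards. This input is real, has energy $s^2\tr Z$, and needs no reset between its $\nin$ blocks.

Consider the real sequences that are combinations of $e^{j2\pi\omega k}$, $\omega\in\Omega$, on each block and vanish after the last block. Let the $m=L\nin$ columns of $Q\in\R^{T\times m}$ be an orthonormal basis of this space. We estimate
\begin{equation}\label{est}
\hat\theta_T=XQ\,(\Phi(X)Q)^\dagger .
\end{equation}

\subsection{Bounds on the transient and on the disturbance}
Define
\[
V_\theta(\omega)=\begin{bmatrix}(e^{j2\pi\omega}I-A)^{-1}B\\ I\end{bmatrix},\quad
V_\theta=[V_\theta(\omega)]_{\omega\in\Omega}\in\mathbb C^{n_\phi\times m},\quad
\eta_{\mathrm t}=\frac{2GL\sqrt{\nin}}{N},\quad \beta=mg\mu .
\]
For every spectrum, $V_\theta ZV_\theta^\HH$ is real and symmetric.

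\begin{lemma}\label{lem:trans}
For the input \eqref{input}, all $\theta\in\Theta_0$ and all $v\in\R^{n_\phi}$,
\[
\|(\Phi_\theta Q)^\top v\|\ge s\|v\|_{V_\theta ZV_\theta^\HH}-s\eta_{\mathrm t}\sqrt{\tr Z}\,\|v\| .
\]
\end{lemma}

\begin{lemma}\label{lem:dist}
Let $\Psi=\Phi_{\ttr}Q$. If $\Psi\Psi^\top\succ0$ and $f(\Psi\Psi^\top)\le(1+2\beta)^{-2}$, then \eqref{est} satisfies \eqref{goal} with probability at least $1-\delta$.
\end{lemma}
These lemmas are proved in Appendices~\ref{app:trans} and~\ref{app:dist}. Put $\chi(E)=\mu\sqrt E/r_0$.

\begin{proposition}\label{prop:pre}
Let $Z$ be a spectrum with $V_\theta ZV_\theta^\HH\succ0$ and $f(V_\theta ZV_\theta^\HH)\le1$ for all $\theta\in\Theta_0$. Suppose $\eta_{\mathrm t}\chi(\tr Z)<1$, and set
\begin{equation}\label{gain}
s=\frac{1+2\beta}{1-\eta_{\mathrm t}\chi(\tr Z)} .
\end{equation}
Then \eqref{input} and \eqref{est} achieve \eqref{goal} with probability at least $1-\delta$.
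\end{proposition}
\begin{proof}
Lemma~\ref{lem:trans} and \eqref{fM} give $\Psi\Psi^\top\succeq(1+2\beta)^2V_{\ttr}ZV_{\ttr}^\HH$, so Lemma~\ref{lem:dist} applies.
\end{proof}

\subsection{Exploration SDP and its optimality}
Choose nominal models $\theta_1,\dots,\theta_J\in\Theta_0$ and write $\hat V_c=V_{\theta_c}$. Choose $\eta_{\mathrm p}>0$ and matrices $0\preceq\Gamma_c\preceq\eta_{\mathrm p}^2I$ such that every $\theta\in\Theta_0$ satisfies
\begin{equation}\label{cover}
(V_\theta-\hat V_c)(V_\theta-\hat V_c)^\HH\preceq\Gamma_c\quad\text{for some }c .
\end{equation}
The case $J=1$ is the uncertainty description of \cite{VKA}. Let $\eta_{\mathrm f}=2\pi G\max_\omega\operatorname{dist}(\omega,\Omega)$, with distances taken modulo one. The decision variables are a spectrum $Z$, real symmetric matrices $M_c,K_c$ and scalars $\tau_c\ge0$:
\begin{subequations}\label{sdp}
\begin{align}
\inf\quad&\tr Z\\
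\text{s.t.}\quad&
\begin{bmatrix}Z&0\\0&-M_c\end{bmatrix}
-\tau_c\begin{bmatrix}-I&\hat V_c^\HH\\ \hat V_c&\Gamma_c-\hat V_c\hat V_c^\HH\end{bmatrix}\succeq0,\label{lmi1}\\
&\begin{bmatrix}K_c&D^{1/2}\\D^{1/2}&M_c\end{bmatrix}\succeq0,\qquad\psi(K_c)\le1,\qquad c=1,\dots,J.\label{lmi2}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:sdp}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let \eqref{sdp} be feasible with optimal value $E$.

(i) For every feasible $Z$ with $\eta_{\mathrm t}\chi(\tr Z)<1$, the input \eqref{input} with gain \eqref{gain} and the estimate \eqref{est} achieve \eqref{goal} with probability at least $1-\delta$.

(ii) Suppose that $\delta\le0.1$, all $\theta_c$ are inner, and $\eta_{\mathrm t}\chi<1$, where $\chi=\chi(E)$. Then the infimum $E_{\mathrm{sdp}}$ of the input energies in (i) satisfies
\begin{equation}\label{ratio}
E_\star\le E_{\mathrm{sdp}}\le q^2\left(\frac{(1+2\beta)\big(1+(\eta_{\mathrm f}+\eta_{\mathrm p})\chi\big)}{1-\eta_{\mathrm t}\chi}\right)^{\!2}E_\star .
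\end{equation}
\end{theorem}

\begin{proof}
Constraint \eqref{lmi1} states that, for all complex vectors $p,v$,
\begin{equation}\label{qf}
p^\HH Zp+\tau_c\big(\|p-\hat V_c^\HH v\|^2-v^\HH\Gamma_cv\big)\ge v^\HH M_cv .
\end{equation}

(i) Since $D\succ0$, \eqref{lmi2} forces $M_c\succ0$ and $f(M_c)\le1$. Given $\theta$, take $c$ from \eqref{cover} and $p=V_\theta^\HH v$ in \eqref{qf}. This gives $V_\theta ZV_\theta^\HH\succeq M_c$, so Proposition~\ref{prop:pre} applies.

(ii) The left inequality follows from (i). Let $U$ be any sufficient input, with energy $\bar E$ and transform $\hat u(\omega)=\sum_ku_ke^{-j2\pi\omega k}$. For $\omega\in\Omega$, let $Z_\omega$ be the integral of $\hat u\hat u^\HH$ over the frequencies in $[0,1)$ whose nearest point in $\Omega$ is $\omega$. Then $Z$ is a spectrum with $\|Z\|\le\tr Z=\bar E$.

Fix $c$, and let $M=\Phi_{\theta_c}\Phi_{\theta_c}^\top$ for this input. Proposition~\ref{prop:gram} gives $f(M)\le q^2$. By \eqref{fM}, $\sqrt{\bar E}\|v\|\le\xi\|v\|_M$ with $\xi=q\mu\sqrt{\bar E}/r_0$. Set $t=1-(\eta_{\mathrm f}+\eta_{\mathrm p})\xi$, and suppose first that $t>0$.

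Extend $U$ by zero. Parseval's identity gives $\|v\|_M^2\le\int_0^1|v^\HH V_{\theta_c}(\omega)\hat u(\omega)|^2d\omega$. The function $V_{\theta_c}(\cdot)$ is $2\pi G$-Lipschitz, so Minkowski's inequality yields
\[
\|Z^{1/2}\hat V_c^\HH v\|\ge\|v\|_M-\eta_{\mathrm f}\sqrt{\bar E}\|v\|\ge(1-\eta_{\mathrm f}\xi)\|v\|_M .
\]
Let $y=\eta_{\mathrm p}\xi/(1-\eta_{\mathrm f}\xi)\in(0,1)$ and $\tau_c=(1/y-1)\bar E$. By Young's inequality,
\[
p^\HH Zp\ge(1-y)\|Z^{1/2}\hat V_c^\HH v\|^2-\tau_c\|p-\hat V_c^\HH v\|^2 .
\]
The left side of \eqref{qf} is therefore at least
\[
\big[(1-y)(1-\eta_{\mathrm f}\xi)^2-(1/y-1)\eta_{\mathrm p}^2\xi^2\big]\|v\|_M^2=t^2\|v\|_M^2 .
\]
Thus $(Z,t^2M,\tau_c)$ satisfies \eqref{lmi1}. Multiplying by $q^2/t^2$, which does not depend on $c$, gives $M_c=q^2M$. Then \eqref{lmi2} holds with $K_c=D^{1/2}M_c^{-1}D^{1/2}$. Hence $t\sqrt E\le q\sqrt{\bar E}$, which is also trivially true if $t\le0$. Rearranging gives
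\[
\sqrt E\le q\sqrt{\bar E}\,\big(1+(\eta_{\mathrm f}+\eta_{\mathrm p})\chi\big).
\]
Take the infimum over $U$ and use $E_{\mathrm{sdp}}=E(1+2\beta)^2/(1-\eta_{\mathrm t}\chi)^2$.
\end{proof}

The procedure is to solve \eqref{sdp} once, apply \eqref{input} with the gain \eqref{gain}, and compute \eqref{est}. The factor in \eqref{ratio} is known before the experiment. It can be controlled uniformly as follows.

\begin{corollary}\label{cor}
Let $\Theta_0$ be an ellipsoid as in \cite{VKA} whose members are Schur stable and controllable. Fix $\bar c\ge1$ and $\epsilon>0$. There are nominal models, matrices $\Gamma_c$ and positive numbers $L_0,T_0,d_0,\delta_0$, depending only on $\Theta_0,\bar c,\epsilon$, with the following property. For every $T\ge T_0$ there is a set $\Omega$ of at most $L_0$ frequencies such that, for all $\sigma>0$, $d\ge d_0$ and $dI\preceq D\preceq\bar cdI$, Theorem~\ref{thm:sdp} applies and
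\[
E_{\mathrm{sdp}}\le7E_\star\ \text{ if }\delta\le0.1,\qquad
E_{\mathrm{sdp}}\le(1+\epsilon)E_\star\ \text{ if }\delta\le\delta_0 .
\]
\end{corollary}
Appendix~\ref{app:cor} contains the proof.

\subsection{Discussion}
Feasibility of the SDP in \cite{VKA} implies inequality (42) of that paper. In its notation, bound the linearized term by $U_{\mathrm e}U_{\mathrm e}^\top$, take the trace of the input block, and use $\|A_{\mathrm w}\|\ge1$ and $\gamma_{\mathrm w}\ge2\sigma^2T\nx$. The energy certified there must then satisfy
\begin{equation}\label{old}
T\gamma_{\mathrm e}^2\ge\frac{4L\nx\nin\sigma^2}{\epsilon}\,T+\frac{(C_2+C_3)\tr D_{\mathrm{uu}}-\nin\lambda}{1-\epsilon},
\end{equation}
where $D_{\mathrm{uu}}$ is the input block of $D$. The constant $C_2$ contains $4\nx\sigma^2\log(1/\delta)$, and $C_3$ grows like $\nx n_\theta\sigma^2\log T$. In Theorem~\ref{thm:sdp}, the terms of order $T$ and $\log T$ are absent, the dimension term is at most of order $\sigma^2n_\theta$, and the leading coefficient of $\log(1/\delta)$ is the optimal $2\sigma^2$. No linearization point or iteration is needed.

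The results have the following limits. The lower bounds concern inputs fixed in advance. Those that are uniform in $T$ use the whole class of Assumption~\ref{a1}; for white noise, which itself excites the system over long horizons, we claim only \eqref{gauss}. At fixed $\delta$, the two sides of \eqref{sandwich} differ by a factor of order $n_\theta\log2\nu$. We do not claim that the map $Y$ is efficiently computable. Finally, the number of nominal models in Corollary~\ref{cor} can be exponential in $n_\theta$, although Theorem~\ref{thm:sdp} holds for any $J$.

\section{Numerical Example}\label{sec:ex}
The example in \cite{VKA} has $A_*=0.49(I+S)$ and $B_*=0.49e_3$, where $S$ is the $3\times3$ upper shift. It uses $\sigma=0.01$ and confidence $0.9$, and its prior lies within Frobenius distance $0.0331$ of $[A_*,B_*]$. Its most accurate trial has $D=10^5I$, $T=10^{15}$, $L=5$, $\epsilon=0.5$ and $\lambda=1$. By \eqref{old}, the energy certified there exceeds $10^{13}$.

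We verify Proposition~\ref{prop:pre} by hand for the same prior, accuracy and confidence, with $\Omega=\{0,\frac14,\frac12,\frac34\}$ and the unoptimized spectrum $Z=(E/4)I$. Since $\|I+S\|=2\cos(\pi/7)$, all systems in the prior have $\|A\|\le0.92$ and $\|B\|\le0.53$. Hence $g\le12.5$ and $G\le83$.

Put $\tilde A=A/0.49-I$ and $\tilde B=B/0.49$. Then $\|\tilde A^{k-1}\tilde B-S^{k-1}e_3\|\le1.068^k-1$, so $[\tilde B,\tilde A\tilde B,\tilde A^2\tilde B]$ has smallest singular value at least $0.73$. This matrix equals $C=[B,AB,A^2B]$ times a fixed triangular matrix of Frobenius norm below $13.1$, so $\|C^{-1}\|\le18$. The input \eqref{input} is an impulse train of period four, and one period of its steady-state response gives $V_\theta ZV_\theta^\HH=EFF^\top$ with
\[
F^{-1}=\begin{bmatrix}C^{-1}(I-A^4)&-C^{-1}A^3B\\0&1\end{bmatrix}.
\]
By the Cayley--Hamilton theorem, $\|C^{-1}A^3B\|^2\le1+9+9$. Thus $\|F^{-1}\|^2\le18^2(1+0.92^4)^2+20<10^3$.

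For $\delta=0.1$ we have $\psi(I_4)<3.16\cdot10^{-3}$, so $E=3.16\cdot10^5$ ensures $f(V_\theta ZV_\theta^\HH)\le1$. Moreover, $\chi(E)\le45$, $\eta_{\mathrm t}\le664/T$ and $\beta\le0.16$. Therefore an energy below $6\cdot10^5$ suffices for every $T\ge10^6$ divisible by four. At $T=10^{15}$ this is a reduction by more than seven orders of magnitude.

\section{Conclusion}
For targeted exploration, sub-Gaussian disturbances act like deterministic disturbances of energy between $r_-^2$ and $r_+^2$. This identifies the minimal input energy at every horizon, with the exact constant at high confidence. For stable systems, a single SDP and a regression on the excited frequencies attain the minimum up to an explicit factor.

\appendices
\section{Proof of Theorem~\ref{thm:red}}\label{app:red}
For a finitely supported probability measure $\pi$ on $\Theta_0$, let $X_\pi$ be the unique minimizer of $Y\mapsto\int\|W_\theta(Y)\|_F^2\,d\pi(\theta)$. It does not depend on the data. Define the accepted set
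\[
\mathcal A(X)=\big\{\theta\in\Theta_0:\ \langle W_\theta(X_\pi),W_\theta(X)\rangle\le r_+\|W_\theta(X_\pi)\|_F\ \text{ for all }\pi\big\}.
\]
Let $Y(X)$ minimize $\max_{\theta\in\mathcal A(X)}\|W_\theta(Y)\|_F^2$, with $Y(X)=X$ if $\mathcal A(X)$ is empty. The graph of $\mathcal A$ is closed and $\Theta_0$ is compact, so the objective is upper semicontinuous in $X$. It is continuous and strongly convex in $Y$. Hence the minimizer is unique and Borel in $X$.

Part I shows that the minimum is at most $r_+^2$. Parts II and III show that $\ttr\in\mathcal A(X)$ with probability at least $1-\delta$. Together they prove the theorem.

\textbf{Part I.} Take finitely many $\theta_i\in\mathcal A(X)$. Let $Y^*$ minimize $\max_i\|W_{\theta_i}(Y)\|_F^2$, with value $t^2$, $t\ge0$. By first-order optimality, there are probability weights $\pi_i$, supported on the indices attaining the maximum, for which the gradient of $\sum_i\pi_i\|W_{\theta_i}(\cdot)\|_F^2$ vanishes at $Y^*$. Hence $Y^*=X_\pi$. The derivative in the direction $X-Y^*$ is zero, which gives
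\[
t^2=\sum_i\pi_i\|W_{\theta_i}(Y^*)\|_F^2=\sum_i\pi_i\langle W_{\theta_i}(Y^*),W_{\theta_i}(X)\rangle\le r_+t .
\]
Thus the compact sets $\{Y:\|W_\theta(Y)\|_F\le r_+\}$, $\theta\in\mathcal A(X)$, have the finite intersection property, and so they have a common point.

\textbf{Part II.} Write $\theta=\ttr$, $\G=\G_\theta$ and $n=T\nx$. Let $\mathcal H$ consist of the nonzero matrices $W_\theta(X_\pi)$, normalized in Frobenius norm. We claim that, for $\epsilon\in(0,1)$, a subset of $\mathcal H$ with pairwise distances above $\epsilon$ has size at most
\begin{equation}\label{pack}
(6\nu^2/\epsilon)^{4n_\theta}.
\end{equation}
Write the points of $\Theta_0$ as $\theta+\Delta$, and let $\bar\Delta=\int\Delta\,d\pi$ and $\Sigma=\int\Delta^\top\Delta\,d\pi$. By \eqref{ident}, the normal equations for $X_\pi$ read $PW_\theta(X_\pi)=b$, where
\begin{align*}
P&=\int(I-\Delta\G)^*(I-\Delta\G)\,d\pi=I-\bar\Delta\G-(\bar\Delta\G)^*+\G^*\Sigma\G,\\
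b&=\bar\Delta\Phi_\theta-\G^*(\Sigma\Phi_\theta).
\end{align*}
Disturbances do not affect the input rows of the regressors, so $\G^*$ depends only on the first $\nx$ rows of its argument. Hence $P-I$ and $b$ are linear in a vector $z\in\R^{2n_\theta}$ that lists $\bar\Delta$ and the first $\nx$ rows of $\Sigma$. By \eqref{kappa}, $\kappa^{-2}I\preceq P\preceq\kappa^2I$.

\emph{The bound in terms of $\kappa$.} Associate with each $h\in\mathcal H$ one corresponding pair $(P-I,Ph)$. Since $Ph$ is a multiple of $b$, these pairs lie in a linear space of dimension at most $4n_\theta$. In the norm $\|\cdot\|+\|\cdot\|_F$ they have size at most $2\kappa^2$. The identity $P(h-h')=(Ph-P'h')+(P'-P)h'$ gives
\[
\|h-h'\|_F\le\kappa^2\big(\|Ph-P'h'\|_F+\|P-P'\|\big).
\]
Comparing volumes bounds the size of the separated set by $(1+4\kappa^4/\epsilon)^{4n_\theta}\le(6\kappa^4/\epsilon)^{4n_\theta}$.

\emph{The bound in terms of $n$.} We have $h=y/\|y\|$, where $y=\operatorname{adj}(P)b\in\R^n$ is polynomial of degree at most $n$ in $z$. Let $k=\lceil\sqrt n/\epsilon\rceil$. Consider the polynomials $y_a-(i/k)y_c$ for $1\le a,c\le n$ and integers $|i|\le k$. There are at most $5n^{5/2}/\epsilon$ of them.

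Suppose $y$ and $y'$ give the same sign vector. The cases $i=0,\pm k$ show that they share a coordinate $c$ of largest modulus, with the same sign. The remaining cases give $|y_a/y_c-y'_a/y'_c|\le1/k$ for all $a$. So $y/|y_c|$ and $y'/|y'_c|$ are within $\epsilon$ of each other, and both have norm at least one. Projection onto the unit ball is nonexpansive, so $\|h-h'\|_F\le\epsilon$.

Separated points therefore have distinct sign vectors. Apply Lemma~\ref{warren} with $d=2n_\theta\ge4$, repeating polynomials if there are fewer than $d$. The number of sign vectors is at most $(28n^{7/2}/\epsilon)^{2n_\theta}\le(6n^2/\epsilon)^{4n_\theta}$. This proves \eqref{pack}.

\textbf{Part III.} We use chaining. Let $\epsilon$ attain the minimum in \eqref{radii}, let $\Lambda$ be the number \eqref{pack}, and set $t=\sigma\sqrt{2\log(2\Lambda/\delta)}$. For $i\ge1$, let $\mathcal H_i$ be a maximal $\epsilon^i$-separated subset of $\mathcal H$, so that $|\mathcal H_i|\le\Lambda^i$. Let $\mathcal H_0=\{0\}$. Assign to each $h\in\mathcal H_i$ a parent $h'\in\mathcal H_{i-1}$ with $\|h-h'\|_F\le\epsilon^{i-1}$. By Assumption~\ref{a1},
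\[
\mathbb P\big[\langle h-h',W\rangle>\sqrt i\,\epsilon^{i-1}t\big]\le(\delta/2\Lambda)^i .
\]
The union of these events has probability at most $\sum_{i\ge1}(\delta/2)^i\le\delta$. Outside it, every $h\in\bigcup_i\mathcal H_i$ satisfies
\[
\langle h,W\rangle\le t\sum_{i\ge1}\sqrt i\,\epsilon^{i-1}\le t(1-\epsilon)^{-3/2}=r_+,
\]
by the Cauchy--Schwarz inequality. By density, this bound holds on all of $\mathcal H$. Since $W_{\ttr}(X)=W$, it says that $\ttr\in\mathcal A(X)$. \qed

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}
\textbf{Part I.} Let $\rho(U)>r_+$. Output the center of the smallest ball containing $\mathcal C_{r_+}(Y(X))$, or zero if this set is empty. This map is Borel for the same reason as $Y$. The ball has radius at most one, and by Theorem~\ref{thm:red} it contains $\ttr$ with probability at least $1-\delta$.

\textbf{Part II.} Let $U$ be sufficient and $0\le r<r_-$. Choose $p\in(\delta,1/2)$ with $r^2\le2\sigma^2\log\frac{1-p}p$. Fix any $Y$ and any $\theta\in\mathcal C_r(Y)$. With $b$ Bernoulli of mean $p$, let
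\[
W=\frac{b-p}{1-p}\,W_\theta(Y).
\]
By Lemma~\ref{ks} and $1-2p\le(1-p)^2$, this law satisfies Assumption~\ref{a1}. Under $\ttr=\theta$, the data equal $Y$ with probability at least $p>\delta$, so $\|\hat\theta_T(Y)-\theta\|_D\le1$. Thus $\mathcal C_r(Y)$ lies in the unit ball around $\hat\theta_T(Y)$, and $\rho(U)\ge r_-$.

Scaling $U$ and $X$ together shows that $\rho(tU)=t\rho(U)$ for $t>0$. Parts I and II now give \eqref{sandwich}.

\textbf{Part III.} Let $n=T\nx$ and $r>\rho(U)$, so that some $\mathcal C_r(Y)$ lies in no unit ball. By Helly's theorem, the same holds for some $\theta_0,\dots,\theta_{n_\theta}\in\mathcal C_r(Y)$. Every estimate fails for at least one of them. Under Gaussian disturbances, therefore,
\[
(n_\theta+1)\delta\ge(2\pi\sigma^2)^{-n/2}\int\min_i\exp\big(-\|W_{\theta_i}(X)\|_F^2/2\sigma^2\big)\,dX .
\]
Substitute $W_{\theta_0}(X)-W_{\theta_0}(Y)=\sigma\zeta/\kappa$. By \eqref{ident} and \eqref{kappa}, $\|W_{\theta_i}(X)\|_F\le r+\sigma\|\zeta\|_F$. With $\zeta$ standard Gaussian, the right side is at least
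\[
\kappa^{-n}\,\mathbb E\exp\Big(-\frac{r^2}{2\sigma^2}-\frac r\sigma\|\zeta\|_F\Big)\ge\kappa^{-n}\exp\Big(-\frac12\big(r/\sigma+\sqrt n\big)^2\Big),
\]
by Jensen's inequality. Letting $r\downarrow\rho(U)$ gives \eqref{gauss}. \qed

\section{Proof of Proposition~\ref{prop:gram}}\label{app:gram}
(i) Apply ordinary least squares to $Y=Y(X)$, and let $\Delta$ be its error. Then $\Delta\Phi(Y)$ is an orthogonal projection of $W_{\ttr}(Y)$. On the event of Theorem~\ref{thm:red}, \eqref{ident} gives
\[
(1+g\mu)r_+\|\Delta\|_D\le\|\Delta\Phi_{\ttr}\|_F\le r_++g\mu r_+\|\Delta\|_D ,
\]
so $\|\Delta\|_D\le1$.

(ii) Let $M=\Phi_\theta\Phi_\theta^\top$, $v^\top Dv=1$ and $t\in(1,3]$. The systems $\theta\pm te_1v^\top$ lie in $\mathcal C_{t\|v\|_M}(X_\theta)$ and are $2t>2$ apart. Thus $t\|v\|_M\ge\rho(U)\ge r_-$, and letting $t\downarrow1$ gives $M\succeq r_-^2D$.

For $K=D^{1/2}M^{-1}D^{1/2}$, it follows that $2\sigma^2\ell\|K\|\le q_2^2$ and $\sigma^2\nx\tr K\le n_\theta/(2\ell_-)$. Since $\|K\|_F^2\le\|K\|\tr K$, it remains to prove
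\[
\sigma^2\nx\tr K\le2(1+3g\mu\sqrt{n_\theta})^2 .
\]
We use a hypercube argument in the style of Assouad. If the inequality fails, there is $a>0$ with
\[
2<a^2\nx\tr K\le9/4,\qquad a(1+3g\mu\sqrt{n_\theta})\le\sigma .
\]
Choose $F$ with $FMF^\top=I$ and $FDF^\top=\operatorname{diag}(k_1,\dots,k_{n_\phi})$, where the $k_l$ are the eigenvalues of $K$. Let $\Xi,\Xi'\in\{\pm1\}^{\nx\times n_\phi}$ and $\varsigma\in\{\pm1\}$ be independent and uniform. Set
\[
\ttr=\theta+a\Xi F,\qquad\theta'=\ttr+a\Xi'F,\qquad W=\varsigma a\Xi'F\Phi_{\theta'} .
\]
Both systems lie in $\Theta_0$, because $\|a\Xi F\|_D^2=\|a\Xi'F\|_D^2=a^2\nx\tr K\le9/4$.

We check Assumption~\ref{a1} conditionally on $\Xi$. Write $W=W_1+W_2$ with $W_1=\varsigma a\Xi'F\Phi_\theta$. The rows of $F\Phi_\theta$ are orthonormal, so $W_1$ has proxy variance $a^2$. By \eqref{ident},
\[
\|\Phi_\theta-\Phi_{\theta'}\|_F=\|\G_{\theta'}((\theta-\theta')\Phi_\theta)\|_F\le ga\|\Xi+\Xi'\|_F\le2ga\sqrt{n_\theta}.
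\]
Hence $W_2$ is symmetric with $\|W_2\|_F\le a':=3g\mu a\sqrt{n_\theta}$, and so it has proxy variance $a'^2$. By H\"older's inequality, $W$ has proxy variance $(a+a')^2\le\sigma^2$. The failure probability, averaged over $\Xi$, is therefore at most $\delta$.

If $\varsigma=1$, the data equal $X_{\theta'}$ and depend only on $\Xi+\Xi'$. The set $\mathcal Z$ of zero entries of this sum is a uniformly random subset of the entries. With probability at least $1/2$, it satisfies $\sum_{(i,l)\in\mathcal Z}k_l\ge\nx\tr K/2$. Given the sum, flipping $\Xi$ on $\mathcal Z$ preserves its conditional law. On the event just described, the flip moves $\ttr$ by $2a(\sum_{(i,l)\in\mathcal Z}k_l)^{1/2}>2$, so the estimate fails for at least one of the two systems. The failure probability is thus at least $1/8>\delta$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:trans}}\label{app:trans}
Let $E=\tr Z$. Let $\Phi^{\mathrm{ss}}$ have columns $sN^{-1/2}\sum_\omega V_\theta(\omega)a_{b,\omega}e^{j2\pi\omega k}$ on block $b$, and zero columns after the last block. Its rows lie in the range of $Q$, so Parseval's identity gives $(\Phi^{\mathrm{ss}}Q)(\Phi^{\mathrm{ss}}Q)^\top=s^2V_\theta ZV_\theta^\HH$.

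On block $b$, $\Phi^{\mathrm{ss}}$ is the response to the periodic extension of that block's input. This extension and the applied input are both bounded by $s\sqrt{LE/N}$, and they agree within the block. The $k$th column of $\Phi_\theta-\Phi^{\mathrm{ss}}$ in the block thus has norm at most $2s\sqrt{LE/N}\sum_{i>k}\|A^{i-1}B\|$. These bounds sum over $k$ to at most $2sG\sqrt{LE/N}$.

Each of the $m$ coefficients of $\Phi_\theta-\Phi^{\mathrm{ss}}$ along the orthonormal blockwise sequences $N^{-1/2}e^{j2\pi\omega k}$ therefore has norm at most $2sG\sqrt{LE}/N$. Hence $\|(\Phi_\theta-\Phi^{\mathrm{ss}})Q\|_F\le s\eta_{\mathrm t}\sqrt E$, and the triangle inequality finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:dist}}\label{app:dist}
Let $t=1+2\beta$, $M=\Psi\Psi^\top$, $\bar W=WQ$ and $\Xi=(\G_{\ttr}W)Q$, so that $\Phi(X)Q=\Psi+\Xi$. The maps $W\mapsto\bar W$ and $W\mapsto\Xi$ have rank at most $m\nx$, and norms at most $1$ and $g$, respectively. The nonzero squared singular values of $W\mapsto\bar W\Psi^\dagger D^{1/2}$ are the eigenvalues of $D^{1/2}M^{-1}D^{1/2}$, each repeated $\nx$ times. By Lemma~\ref{hkz}, used three times at level $\ell$, with probability at least $1-\delta$,
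\[
\|\bar W\|_F\le\sqrt m\,r_0,\qquad\|\Xi\|_F\le g\sqrt m\,r_0,\qquad\|\bar W\Psi^\dagger\|_D\le1/t .
\]
Let $\Delta=\hat\theta_T-\ttr$. The least-squares residual $R=\bar W-\Delta(\Psi+\Xi)$ satisfies $\|R\|_F\le\|\bar W\|_F$ and $R\Psi^\top=-R\Xi^\top$. Multiplying its definition by $\Psi^\dagger=\Psi^\top M^{-1}$ gives
\[
\Delta=\bar W\Psi^\dagger-\Delta\Xi\Psi^\dagger+R\Xi^\top M^{-1}.
\]
By \eqref{fM}, $\|\Psi^\dagger D^{1/2}\|\le1/(tr_0)$ and $\|M^{-1}D^{1/2}\|\le\mu/(tr_0)^2$. Therefore
\[
\|\Delta\|_D\le\frac1t+\frac\beta t\|\Delta\|_D+\frac\beta{t^2},
\]
and $\|\Delta\|_D\le(1+\beta)/(t-\beta)=1$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
We first bound $\chi$. The integral $\int_0^1V_\theta(\omega)V_\theta(\omega)^\HH d\omega$ is block diagonal, with the controllability Gramian and $I$ as its blocks. By compactness, it dominates $\gamma I$ on $\Theta_0$ for some $\gamma>0$.

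Repeat the construction in the proof of Theorem~\ref{thm:sdp}(ii) with $I$ in place of $\hat u\hat u^\HH$, and with $\bar E=\nin$, $M=\gamma I$ and $\xi=\sqrt{\nin/\gamma}$. If $(\eta_{\mathrm f}+\eta_{\mathrm p})\xi\le1/2$, it gives a solution of \eqref{lmi1} with $\tr Z=\nin$ and $M_c=\gamma I/4$. Since $\psi(I)\le n_\phi r_0^2$, we have $f(M_c)\le4n_\phi r_0^2\|D\|/\gamma$. After rescaling, \eqref{sdp} is feasible and
\[
\chi^2\le4\nin n_\phi\bar c/\gamma .
\]
This bound does not depend on $T,\sigma,\delta,d,L$ or $J$. We now make the remaining quantities in \eqref{ratio} small, in the following order.

\begin{enumerate}
\item Choose $L_0$. For $N\ge L_0$, a nearly equispaced symmetric $\Omega$ with $L\le L_0$ has $\eta_{\mathrm f}=O(G/L_0)$.
\item Choose a fine net of nominal models in the interior of $\Theta_0$, and put $\Gamma_c=\eta_{\mathrm p}^2I$. By uniform continuity of $V_\theta(\omega)$, \eqref{cover} holds with arbitrarily small $\eta_{\mathrm p}$, simultaneously for all $\Omega$ with $L\le L_0$.
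\item Choose $T_0$ so that $N\ge L_0$ and $\eta_{\mathrm t}$ is small.
\item Choose $d_0$ so that all nominal models are inner and both $\beta$ and $g\mu\sqrt{n_\theta}$ are small. This is possible because $\mu\le d_0^{-1/2}$ and $g$ is bounded uniformly in $T$.
\end{enumerate}

The bracket in \eqref{ratio} is then arbitrarily close to one. For $\delta\le0.1$ we have $q_2^2\le\log30/\log9<1.55$, and the last step can ensure $q_1^2\le2.01$. Thus $q^2<6.1$, which gives the factor $7$. Finally, $q_1^2\le n_\theta/(2\ell_-)\to0$ and $q_2\to1$ as $\delta\to0$, which gives $\delta_0$. \qed

\end{document}
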